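# Constant payoff when the players disagree on the duration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite zero-sum stochastic game with a small discount rate, optimal play earns the limit value at a constant rate. We ask whether this survives when the players disagree on the duration, each playing the optimal mixed actions given by Shapley's equation for his own evaluation. For two small discount rates it does, whatever their ratio, on every time scale between the two durations. For two long horizons $N\le N'$ it does up to stage $N$, provided $\ln N'$ is at most a small power of $N$. For a long horizon $N$ against a discount rate $\lambda$ it does up to stage $N$, provided $N^{-1-c}\le\lambda\le N^{-1+c}$. The exponent $c>0$ depends on the game, and no exponent works for all games.

## 1 Introduction

In the stochastic games of Shapley [10], two adversaries jointly control a stream of payoffs and a state, which both observe. States and actions are finite throughout this paper. The two classical ways of evaluating the stream are to discount it at a rate $\lambda$ and to average it over $N$ stages. Bewley and Kohlberg [1] proved that the corresponding values have a common limit $v^*$.

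Sorin, Venel and Vigeral [11] conjectured that the value can be earned at a constant rate along the play. Catoni, Oliu-Barton and Ziliotto [3] proved this *constant payoff property* for every pair of optimal strategies of the discounted game. Sorin and Vigeral [12] treated absorbing games, and Oliu-Barton [8] treated general evaluations in a class of games that contains them. Ragel and Ziliotto [9] constructed asymptotically optimal Markov strategies with constant payoff in the $N$-stage game.

In all these results the players optimize the same evaluation. Yet the proof in [3] uses a function $f(\lambda,\lambda^1,\lambda^2)$ of three rates: the $\lambda$-discounted payoff when Player 1 is optimal for $\lambda^1$ and Player 2 for $\lambda^2$. Only its first-order behavior on the diagonal is needed there. This suggests the following question.

> Is the payoff still constant, and equal to the limit value, when each player is optimal for a different duration?

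There are reasons to expect a negative answer. The constant payoff property fails when only one player is optimal, even if the other plays a best reply [3, Section 5.2]. Moreover, a strategy designed for the wrong duration need not be approximately optimal. In the Big Match, whose value is $1/2$, Player 1's optimal strategy for the rate $2\lambda$ guarantees only about $1/3$ at the rate $\lambda$. Strategies that resist such errors exist, by Mertens and Neyman [6] and Neyman [7], but they are built for that purpose and generally depend on the history. Our question concerns the strategies that Shapley's equation produces.

We show that the errors of the two players cancel. The extent of the cancellation depends on whether their evaluations are of the same kind.

- **Two discount rates $\mu\le\nu$.** The expected average payoff over $n$ stages tends to $v^*$ as $\nu\to0$, uniformly in $\mu$ and in $n\in[1/\nu,1/\mu]$. This holds for all optimal strategies.
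- **Two horizons $N\le N'$.** For backward-induction strategies, the expected cumulated payoff up to any stage $n\le N$ is $nv^*+O(N^{1-\beta}\ln^2N')$, where $\beta>0$ depends on the game.
- **A horizon $N$ against a rate $\lambda$.** For strategies given by Shapley's equations, the payoff is constant up to stage $N$ when $1/\lambda$ and $N$ differ by a factor of at most a small power of $N$. The restriction is necessary: for every $\varepsilon>0$ there is a game with limit value $0$ in which the rate $N^{-1-\varepsilon}$ leads to an average payoff tending to $1$.

The first result contains the theorem of [3], with a rate. The second, even for $N=N'$, goes beyond [9], since it covers all backward-induction strategies.

The discounted case rests on an exact identity, which comes from the fact that optimal supports stabilize as the rate vanishes. With a finite horizon the supports need not stabilize. We then deform a mixed action that is optimal for one duration into one that is nearly optimal for another, with multiplicative control of every probability and every slack. When the evaluations are of different kinds, their values also have different expansions, and we absorb the difference in a convex potential.

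Section 2 states the results. Section 3 treats two discount rates, Section 4 treats the cases involving a finite horizon, and Section 5 contains the examples.

## 2 Model and main results

### 2.1 Stochastic games

A game $\Gamma=(K,I,J,g,q)$ consists of finite sets of states and actions, a payoff $g:K\times I\times J\to\mathbb R$ and a transition $q:K\times I\times J\to\Delta(K)$. At stage $m$, knowing the past and the state $k_m$, the players independently choose $i_m$ and $j_m$. Player 2 pays $g_m=g(k_m,i_m,j_m)$ to Player 1, and $k_{m+1}$ is drawn from $q(\cdot|k_m,i_m,j_m)$.

**Evaluations.** For an initial state $k$ and behavior strategies $\sigma^1,\sigma^2$, put
$$S_n=S_n(k,\sigma^1,\sigma^2):=\mathbb E^k_{\sigma^1,\sigma^2}\Big[\sum_{m=1}^n g_m\Big].$$
The $N$-stage game has payoff $S_N$ and value $V_N\in\mathbb R^K$, with $V_0=0$. For $\lambda\in(0,1)$, the game $\Gamma_\lambda$ has payoff $\mathbb E\sum_{m\ge1}\lambda(1-\lambda)^{m-1}g_m$ and value $v_\lambda$.

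**Notation.** Norms are sup norms, and inequalities between vectors are coordinatewise. A scalar added to a matrix is added to each entry. The letter $C$ denotes constants that depend only on the game. For $k\in K$ and $w\in\mathbb R^K$, define the $I\times J$ matrices
$$g^k(i,j):=g(k,i,j),\qquad (D^kw)(i,j):=\sum_{\ell\in K}q(\ell|k,i,j)\,\big(w(\ell)-w(k)\big).$$

**Shapley's equations.** These state that the following matrix games have value $0$:
$$R^k_\lambda:=g^k-v_\lambda(k)+\tfrac{1-\lambda}{\lambda}D^kv_\lambda,\qquad U^k_n:=g^k+D^kV_{n-1}+V_{n-1}(k)-V_n(k).$$

A strategy is **$\lambda$-perfect** if, after every history ending in a state $k$, it plays an optimal mixed action of $R^k_\lambda$. It is **$N$-perfect** if at every stage $m\le N$, after every history ending in $k$, it plays an optimal mixed action of $U^k_{N-m+1}$. The choice among optimal mixed actions may depend on the history.

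Perfect strategies are optimal. They include the optimal stationary strategies of $\Gamma_\lambda$ and all strategies obtained by backward induction. An optimal strategy may fail to be perfect, because it may give back what it gained from a mistake of the opponent.

### 2.2 The semi-algebraic approach

Near $0^+$ or $+\infty$, a semi-algebraic function of one variable has a convergent Puiseux expansion, which can be differentiated term by term. We use two results of Bewley and Kohlberg.

- The map $\lambda\mapsto v_\lambda$ is semi-algebraic, and $v^*:=\lim v_\lambda=\lim V_n/n$ [1].
- There is a polynomial in a fractional power of $n$ that approximates $V_n$ up to $O(\ln(n+1))$ [2].

Hence there are an integer $M\ge2$ and two maps $\psi,\chi:(0,\infty)\to\mathbb R^K$, each of the form
$$t\,v^*+c_{M-1}t^{1-\beta}+\dots+c_2t^{2\beta}+c_1t^{\beta},\qquad \beta:=1/M,$$
such that, for $n\ge1$ and $t>1$,
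$$\|V_n-\psi(n)\|\le C\ln(n+1),\qquad \|(t-1)v_{1/t}-\chi(t)\|\le C.\tag{2.1}$$
We may replace $M$ by any multiple. In general $\psi\ne\chi$.

The next fact is standard in asymptotic linear programming (see [5]).

**Lemma 2.1.** *Let $Z(t)\subset\mathbb R^d$ be bounded polyhedra, defined by a finite system of weak linear inequalities whose coefficients are semi-algebraic in $t$. There is a finite, possibly empty, family of semi-algebraic maps $e_\iota$ such that $Z(t)=\operatorname{conv}\{e_\iota(t)\}$ for all large $t$. The same holds as $t\to0^+$.*

*Proof.* Choose $d$ of the inequalities and turn them into equalities. The set of $t$ for which they have a unique solution, and this solution lies in $Z(t)$, is semi-algebraic. It therefore contains all large $t$ or no large $t$. Keep the solutions of the first kind. For large $t$ they include all the vertices of $Z(t)$. ∎

### 2.3 Main results

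**Theorem 2.2 (Two discount rates).** *Let $\alpha\in(0,1]$ satisfy $\|v_\lambda-v^*\|=O(\lambda^\alpha)$. There are $\lambda_0>0$ and $C$ with the following property. If $0<\mu\le\nu<\lambda_0$, one player uses an optimal strategy of $\Gamma_\mu$ and the other uses an optimal strategy of $\Gamma_\nu$, then*
$$\Big|\frac{S_n}{n}-v^*(k)\Big|\le C\nu^\alpha\Big(1+\frac1{n\nu}+n\mu\Big)\qquad\forall k\in K,\ \forall n\ge1 .$$

Thus, as $\nu\to0$, the payoff is constant in the window $\nu^{\alpha-1}\ll n\ll\mu^{-1}\nu^{-\alpha}$, which extends beyond both durations. Section 5.1 gives games in which the property fails at either end.

**Theorem 2.3 (Two horizons).** *For every game there are $\beta>0$ and $C$ with the following property. If $2\le N\le N'$, one player uses an $N$-perfect strategy and the other uses an $N'$-perfect strategy, then*
$$|S_n-nv^*(k)|\le CN^{1-\beta}(\ln N')^2\qquad\forall k\in K,\ \forall n\le N.$$

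**Theorem 2.4 (A horizon against a discount rate).**

*(i) For every game there are $c>0$ and $C$ with the following property. If $N^{-1-c}\le\lambda\le N^{-1+c}$, one player uses an $N$-perfect strategy and the other uses a $\lambda$-perfect strategy, then*
$$|S_n-nv^*(k)|\le CN^{1-c}\qquad\forall k\in K,\ \forall n\le N.$$

*(ii) For every $\varepsilon>0$ there are a game with payoffs in $[-1,1]$ and an initial state of limit value $0$ such that $S_N/N\to1$ whenever Player 1 is $N$-perfect and Player 2 is $\lambda$-perfect with $\lambda=N^{-1-\varepsilon}$.*

*(iii) Statement (i) is false if "perfect" is replaced by "optimal", even for $\lambda=1/N$.*

By Theorems 2.2 and 2.3, the durations $N$ and $N^{1+\varepsilon}$ in (ii) would give a constant payoff if both players discounted, or if both had a finite horizon.

## 3 Two discount rates

*Proof of Theorem 2.2.* We use the variable $r=\lambda/(1-\lambda)$ and write $w(r):=v_\lambda$. Put
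$$B^k(r):=rR^k_\lambda=r\big(g^k-w(r)(k)\big)+D^kw(r).$$
Let $X^k(r)$ and $Y^k(r)$ be the sets of optimal mixed actions in this matrix game. Let $r_1$ and $r_2$ correspond to the rates of Players 1 and 2.

**Step 1: Each player is a best reply in the other's game.** Apply Lemma 2.1 to $X^k(r)$ and $Y^k(r)$. On a small interval $(0,r_0)$, the generating maps are continuous and have constant supports. By freezing the coefficients of a convex combination, we see that each $y\in Y^k(r_2)$ lies on a continuous path $y(r)\in Y^k(r)$, $r\in(0,r_0)$, with constant support.

Let $x\in X^k(r_1)$. The vector $xB^k(r_1)$ is nonnegative and orthogonal to $y(r_1)$, so it vanishes on the support of $y$. The same argument applies with the players exchanged. Hence
$$xB^k(r_1)y=xB^k(r_2)y=0\qquad\forall x\in X^k(r_1),\ y\in Y^k(r_2).\tag{3.1}$$

**Step 2: Optimal strategies are perfect along the play.** Suppose that a strategy of Player 1 guarantees $v_\lambda(k)$ from $k$. Let $x$ be its first mixed action, and let $f(i,j,\ell)\le v_\lambda(\ell)$ be the amount guaranteed by its continuation after $(i,j,\ell)$. For every $j$,
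$$\sum_i x_i\Big(\lambda g(k,i,j)+(1-\lambda)\sum_\ell q(\ell|k,i,j)f(i,j,\ell)\Big)\ge v_\lambda(k).$$
Thus $x$ is optimal in $R^k_\lambda$. Moreover, if $(xR^k_\lambda)_j=0$, then $f(i,j,\ell)=v_\lambda(\ell)$ whenever $x_iq(\ell|k,i,j)>0$. The same holds for Player 2.

By (3.1) and induction, both continuation strategies remain optimal in their respective games after every history of positive probability. So the mixed actions at stage $m$ belong almost surely to $X^{k_m}(r_1)$ and $Y^{k_m}(r_2)$.

**Step 3: An interpolation identity.** Suppose first that $r_1\ne r_2$. Let $r\mapsto u+rd$, with $u,d\in\mathbb R^K$, be the affine map that agrees with $w$ at $r_1$ and $r_2$. For $x,y$ as in (3.1), the polynomial
$$r\big(xg^ky-u(k)-rd(k)\big)+x(D^ku)y+r\,x(D^kd)y$$
vanishes at $r_1$ and $r_2$. It therefore equals $-d(k)(r-r_1)(r-r_2)$. Comparing coefficients gives
$$x(D^ku)y=-r_1r_2\,d(k),\qquad x(g^k+D^kd)y=u(k)+(r_1+r_2)\,d(k).\tag{3.2}$$
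If $r_1=r_2$, apply (3.2) to $x$ and $y(r)$ and let $r\to r_1$. We obtain (3.2) with $d=w'(r_1)$ and $u=w(r_1)-r_1d$.

**Step 4: Conclusion.** By Step 2, the identities (3.2) hold at every stage. The first gives $|\mathbb Eu(k_m)-u(k)|\le mr_1r_2\|d\|$. The second gives
$$S_n=\sum_{m=1}^n\mathbb E\big[u(k_m)+(r_1+r_2)d(k_m)\big]+d(k)-\mathbb Ed(k_{n+1}).$$
Consequently,
$$|S_n-nu(k)|\le\|d\|\big(2+n(r_1+r_2)+n^2r_1r_2\big).$$

The Puiseux expansion of $w$ yields $\|w'(r)\|\le Cr^{\alpha-1}$. For $0<r<r'$ one has $(r'^\alpha-r^\alpha)/(r'-r)\le r'^{\,\alpha-1}$. Hence $\|d\|\le C\nu^{\alpha-1}$, and therefore $\|u-v^*\|\le C\nu^\alpha$. Taking $\lambda_0\le1/2$, we also have $r_1+r_2\le4\nu$ and $r_1r_2\le4\mu\nu$. The theorem follows. ∎

*Remark.* By Abel summation, for every third rate $\lambda$ and every $n\le\infty$,
$$\Big|\mathbb E\sum_{m=1}^n\lambda(1-\lambda)^{m-1}\big(g_m-v^*(k)\big)\Big|\le C\nu^\alpha\Big(1+\frac\lambda\nu+\frac\mu\lambda\Big).$$
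For $\lambda=\mu=\nu$ this is the strong constant payoff property of [3], with error $O(\lambda^\alpha)$. It also shows that $f(\lambda,\lambda^1,\lambda^2)\to v^*$ whenever the three rates vanish with bounded ratios, or with $\lambda$ between the other two.

## 4 Finite horizons

### 4.1 A technical lemma on linear inequalities

The following lemma replaces the stabilization of supports. A dot denotes the derivative in $t$.

**Lemma 4.1.** *Let $A(t)$ be an $I\times J$ matrix with semi-algebraic entries, such that $A(t)=O(t)$ as $t\to\infty$. There are $\beta>0$, $C$ and $t_0$ with the following property.*

*Let $s'\ge t_0$, $y\in\Delta(J)$ and $z\in\mathbb R^I$ satisfy $A(s')y\le z$. Then there is a $C^1$ path $(y(t),z(t))_{t\ge t_0}$, equal to $(y,z)$ at $t=s'$, such that, with $b(t):=z(t)-A(t)y(t)$ and for all $t_0\le s\le t$:*

*(a) $0\le y(t)\le Cy(s)$ and $0\le b(t)/t\le Cb(s)/s$;*

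*(b) $|\dot y(t)|\le Cy(t)/t$ and $|\dot b(t)|\le Cb(t)/t$, coordinatewise;*

*(c) $\|\dot y(t)\|+\|\dot z(t)\|\le C(1+\|z\|)\,t^{-1-\beta}$.*

The coordinates of $y(t)$ are not required to add up to $1$.

*Proof.* For each sign vector $\epsilon\in\{-1,1\}^I$, consider the bounded polyhedron
$$Z_\epsilon(t):=\Big\{(y,z):\ y\ge0,\ \ \epsilon_iz_i\ge0\ \ \forall i,\ \ \sum_jy_j+\sum_i\epsilon_iz_i=1,\ \ A(t)y\le z\Big\}.$$
Lemma 2.1 gives finitely many generators $(y^\iota(t),z^\iota(t))$. Put $b^\iota:=z^\iota-Ay^\iota$.

Each coordinate $f$ of $y^\iota(t)$ or of $b^\iota(t)/t$ is nonnegative, bounded and semi-algebraic. So either $f$ is eventually zero, or $f(t)\sim f_0t^{-e}$ with $f_0>0$, $e\ge0$ and $t\dot f/f\to-e$. Thus the generators satisfy (a) and (b) for suitable $C$ and $t_0$. Being bounded Puiseux series, they have derivatives $O(t^{-1-\beta})$ for some $\beta>0$.

Choose $\epsilon$ according to the signs of $z$, and write
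$$(y,z)=\sum_\iota\omega_\iota\,(y^\iota(s'),z^\iota(s')),\qquad\omega_\iota\ge0,\qquad\sum_\iota\omega_\iota=1+\sum_i|z_i|.$$
Define the path by the same combination at every $t$. Properties (a) and (b) are preserved by nonnegative combinations, and (c) follows from the value of $\sum_\iota\omega_\iota$. ∎

### 4.2 Application to stochastic games

We apply Lemma 4.1 to the finitely many matrices $D^k\psi(t)$ and $D^k\chi(t)$. Replacing $M$ by a multiple, we may assume that $\beta=1/M$ works for all of them. We take a common integer $t_0\ge2$.

**A common form for Shapley's equations.** At stage $m$ and state $k$, a perfect player plays optimally in a matrix game of value $0$ of the form $D^k\phi(s_m)+P^k_m$, where
$$P^k_m=g^k-v^*(k)+\big[D^kh_{m+1}+h_{m+1}(k)-h_m(k)\big]+O(s_m^{-\beta}).\tag{4.1}$$
The data are as follows.

- For an $N$-perfect player and $m<N$, take $\phi=\psi$, $s_m=N-m$ and $h_m=V_{N-m+1}-\psi(N-m+1)$. The error term is the $k$-th coordinate of $v^*+\psi(s_m)-\psi(s_m+1)$.
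- For a $\lambda$-perfect player, take $\phi=\chi$, $s_m=1/\lambda$ and $h_m=(1/\lambda-1)v_\lambda-\chi(1/\lambda)$. The error term is $v^*(k)-v_\lambda(k)$.

By (2.1), $h_m$ and $P^k_m$ are $O(\ln N)$ in the first case and $O(1)$ in the second. Under any strategies, the expectation of the bracket in (4.1) is $\mathbb E[h_{m+1}(k_{m+1})-h_m(k_m)]$, which telescopes.

**One stage.** Fix a state $k$, maps $\phi^1,\phi^2\in\{\psi,\chi\}$, numbers $s,s'\ge t_0$, and matrices $P^1,P^2$ with entries bounded by some $\delta\ge1$. Let $x\in\Delta(I)$ and $y\in\Delta(J)$ satisfy
$$a:=x\big(D^k\phi^1(s)+P^1\big)\ge0,\qquad b:=-\big(D^k\phi^2(s')+P^2\big)y\ge0 .$$
The number $a\cdot y$ is Player 2's loss as Player 1 measures it, and $x\cdot b$ is Player 1's loss as Player 2 measures it.

Apply Lemma 4.1 with $A=D^k\phi^2$ and $z=-P^2y$, so that $b(s')=b$. Define
$$\Lambda:=a\cdot y(s)+x\cdot b(s)\ \ge0 .$$

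**Lemma 4.2.** *(i) One has*
$$\Lambda\le x\,D^k\big(\phi^1(s)-\phi^2(s)\big)\,y(s)+x(P^1-P^2)y+C\delta^2\min(s,s')^{-\beta}.$$

*(ii) Suppose that $\phi^1=\phi^2=\psi$ and $s\le s'$, and put $u:=\int_0^1\dot\psi\big(s+\tau(s'-s)\big)\,d\tau$. Then*
$$a\cdot y\le C\Lambda,\qquad |x(D^ku)y|\le\frac Cs\big(\Lambda+\delta^2s^{-\beta}\big).$$

*Proof.* (i) By definition,
$$\Lambda=x\,D^k\big(\phi^1(s)-\phi^2(s)\big)\,y(s)+xP^1y(s)+x\cdot z(s).$$
Integrating (c) gives $\|y(s)-y\|+\|z(s)+P^2y\|\le C\delta\min(s,s')^{-\beta}$. We use this bound in the last two terms.

(ii) The first inequality follows from (a). For the second, put
$$F(t):=x\big(A(t)-A(s)\big)y(t)=x\cdot z(t)+xP^1y(t)-x\cdot b(t)-a\cdot y(t).$$
For $t\ge s$, properties (c), (b) and (a) give
$$|\dot F(t)|\le C\delta^2t^{-1-\beta}+\frac Ct\big(x\cdot b(t)+a\cdot y(t)\big)\le\frac Cs\big(\delta^2s^{-\beta}+\Lambda\big).$$
Now $F(s)=0$. The number $x(D^ku)y$ equals $F(s')/(s'-s)$ if $s'>s$, and equals $\dot F(s)$ if $s'=s$. ∎

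**Notation along the play.** In both proofs below we may assume, after exchanging the players, that Player 1 is the $N$-perfect one. We write $x_m,y_m,a_m,b_m,\Lambda_m$ for the above objects at stage $m$. They are functions of the history. We put $s_m:=N-m$ and $h_m:=h^1_m-h^2_m$, where $h^1_m$ and $h^2_m$ are the vectors in (4.1) for the two players. Finally, let
$$G_n:=S_n-nv^*(k),\qquad\Delta_n:=\mathbb Ev^*(k_{n+1})-v^*(k).$$

Since $a_m\cdot y_m=x_mU^{k_m}_{N-m+1}y_m$, summing over the stages and using (2.1) gives
$$\mathbb E\sum_{m=1}^na_m\cdot y_m=S_n+\mathbb EV_{N-n}(k_{n+1})-V_N(k)=G_n+(N-n)\Delta_n+O(N^{1-\beta}).\tag{4.2}$$
Note also that $|G_{n+1}-G_n|\le2\|g\|$. In particular, it is enough to prove both results for large $N$.

### 4.3 Proof of Theorem 2.3

Take $\delta=C\ln N'$, with $C$ large enough. It suffices to consider $n\le N-t_0$. At each stage $m\le n$ we use Lemma 4.2 with $s=N-m$, $s'=N'-m$ and $\phi^1=\phi^2=\psi$.

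**Step 1: The losses are small.** The first term in Lemma 4.2(i) vanishes. By (4.1), the expectation of the second telescopes, up to an error $O(s_m^{-\beta})$ per stage. Hence
$$\mathbb E\sum_{m=1}^n\Lambda_m\le C\delta+C\delta^2\sum_{m=1}^ns_m^{-\beta}\le C\delta^2N^{1-\beta}.\tag{4.3}$$
Since $0\le a_m\cdot y_m\le C\Lambda_m$, equation (4.2) yields
$$|G_n+(N-n)\Delta_n|\le C\delta^2N^{1-\beta}.\tag{4.4}$$

**Step 2: The limit value has a small drift.** Let $u_m$ be the vector of Lemma 4.2(ii) at stage $m$. It is deterministic, and the form of $\psi$ gives
$$\|u_m-v^*\|\le Cs_m^{-\beta},\qquad\|u_{m+1}-u_m\|\le Cs_m^{-1-\beta}.$$
Lemma 4.2(ii) therefore implies
$$\big|\mathbb E[u_{m+1}(k_{m+1})-u_m(k_m)]\big|\le\frac C{s_m}\big(\mathbb E\Lambda_m+\delta^2s_m^{-\beta}\big).$$
Sum over $m\le n$, using $s_m\ge N-n$ and (4.3). We obtain
$$|\Delta_n|\le C(N-n)^{-\beta}+\frac{C\delta^2N^{1-\beta}}{N-n}.$$
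Together with (4.4), this gives $|G_n|\le C\delta^2N^{1-\beta}$. ∎

### 4.4 Proof of Theorem 2.4(i)

Now $\phi^1=\psi$, $\phi^2=\chi$, $s'=1/\lambda$ and $\delta=C\ln N$. We choose $c$ small in terms of the game, and then $N$ large. The constants implicit in exponents $O(c)$ depend only on the game.

It suffices to consider $n\le N-N^{1-c}$. For $m\le n$, both $s_m$ and $s'$ lie in $[N^{1-c},N^{1+c}]$. Integrating Lemma 4.1(b), we find a deterministic $\kappa=N^{O(c)}\ge1$ such that
$$\kappa^{-1}y_m\le y_m(s_m)\le\kappa y_m,\qquad b_m\le\kappa\,b_m(s_m).\tag{4.5}$$

The first term in Lemma 4.2(i) no longer vanishes. Nor does it telescope, since it involves $y_m(s_m)$ instead of the mixed action actually played. We bound it by the drift of a potential. The potential has geometric weights along ordered levels, a device also used for consensus dynamics in [4].

**Step 1: A convex potential.** Put $H:=\psi-\chi$. Its coordinates are linear combinations of $t^\beta,\dots,t^{1-\beta}$. List the distinct coordinate functions as $H_0,\dots,H_L$, in increasing order for large $t$, and let $r(k)$ be the index of the $k$-th coordinate. For large $t$,
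$$H_r(t)-H_{r-1}(t)\ge t^\beta/C,\qquad|H_r(t)|\le Ct^{1-\beta},\qquad|\dot H_r(t)|\le Ct^{-\beta}.$$
With $\theta:=2\kappa$, define
$$\Phi_m(k):=\sum_{r=1}^{r(k)}\theta^{2r-1}\big(H_r(s_m)-H_{r-1}(s_m)\big)+\theta^{2r(k)}h_m(k).$$
Then $\|\Phi_m\|\le N^{1-\beta+O(c)}$.

For two states $k,\ell$, put $\eta=\eta_m(k,\ell):=H_{r(\ell)}(s_m)-H_{r(k)}(s_m)$, with positive and negative parts $\eta^+,\eta^-\ge0$. We claim that
$$\theta^{2r(k)}\big[\kappa\eta^+-\kappa^{-1}\eta^-+h_{m+1}(\ell)-h_m(k)\big]\le\Phi_{m+1}(\ell)-\Phi_m(k)+N^{-\beta+O(c)}.\tag{4.6}$$

The error term allows us to replace $s_{m+1}$ by $s_m$ in $\Phi_{m+1}$. After this replacement, let $\Sigma$ be the difference between the sums over $r$ in $\Phi_{m+1}(\ell)$ and in $\Phi_m(k)$. It remains to show that
$$\Sigma-\theta^{2r(k)}\big(\kappa\eta^+-\kappa^{-1}\eta^-\big)\ \ge\ \big(\theta^{2r(k)}-\theta^{2r(\ell)}\big)h_{m+1}(\ell).$$
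There are three cases.

- If $r(\ell)=r(k)$, both sides are zero.
- If $r(\ell)>r(k)$, all the weights in $\Sigma$ are at least $\theta^{2r(k)+1}$, so $\Sigma\ge2\kappa\,\theta^{2r(k)}\eta^+$.
- If $r(\ell)<r(k)$, they are at most $\theta^{2r(k)-1}$, so $\Sigma\ge-\theta^{2r(k)}\eta^-/(2\kappa)$.

In the last two cases, the left side is at least $|\eta|/(2\kappa)\ge N^{\beta-O(c)}$, while the right side is at most $N^{O(c)}$. This proves (4.6) for small $c$.

**Step 2: The losses are small.** Let $\mathbb E_m$ denote expectation given the history at stage $m$. By (4.5), the transition weights generated by $(x_m,y_m(s_m))$ are within a factor $\kappa$ of the true transition probabilities. So, with $\eta=\eta_m(k_m,k_{m+1})$,
$$x_m\big(D^{k_m}H(s_m)\big)y_m(s_m)\le\mathbb E_m\big[\kappa\eta^+-\kappa^{-1}\eta^-\big].$$
Combining this with Lemma 4.2(i), (4.1) and (4.6), we get
$$\Lambda_m\le\theta^{2r(k_m)}\Lambda_m\le\mathbb E_m\big[\Phi_{m+1}(k_{m+1})-\Phi_m(k_m)\big]+N^{-\beta+O(c)}.$$
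By (4.5), $a_m\cdot y_m+x_m\cdot b_m\le\kappa\Lambda_m$. Hence, for small $c$,
$$\mathbb E\sum_{m=1}^n\big(a_m\cdot y_m+x_m\cdot b_m\big)\le N^{1-\beta+O(c)}\le N^{1-\beta/2}.\tag{4.7}$$

**Step 3: Two relations between payoff and drift.** Put $\xi_m:=\mathbb E[g_m-v^*(k_m)]$ and $\zeta_m:=\Delta_m-\Delta_{m-1}$. Summation by parts, (4.2) and (4.7) give
$$\sum_{m=1}^n(\xi_m+s_m\zeta_m)=G_n+(N-n)\Delta_n=O(N^{1-\beta/2}).\tag{4.8}$$

For Player 2 we have $-x_m\cdot b_m=x_mR^{k_m}_\lambda y_m$, so that
$$-\mathbb E\sum_{m=1}^nx_m\cdot b_m=\sum_{m=1}^n\mathbb E[g_m-v_\lambda(k_m)]+(s'-1)\big(\mathbb Ev_\lambda(k_{n+1})-v_\lambda(k)\big).$$
Replacing $v_\lambda$ by $v^*$ and $s'-1$ by $s'$ costs at most $N^{1-\beta+O(c)}$. Therefore
$$\sum_{m=1}^n(\xi_m+s'\zeta_m)=O(N^{1-\beta/2}).\tag{4.9}$$
The bounds (4.8) and (4.9) hold for every $n\le N-N^{1-c}$. They thus hold for sums over any interval of such stages.

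**Step 4: Conclusion.** By subtraction, the sum of $(s'-s_m)\zeta_m$ over any such interval is $O(N^{1-\beta/2})$. The sequence $s'-s_m$ is increasing. Split $\{1,\dots,n\}$ into three possibly empty intervals, the middle one being the set where $|s'-s_m|\le N^{1-\beta/4}$.

On each outer interval, Abel summation against the monotone weights $1/(s'-s_m)$ gives $\sum\zeta_m=O(N^{-\beta/4})$. The middle interval has $O(N^{1-\beta/4})$ stages and $\xi_m$ is bounded, so (4.9) gives $s'\sum\zeta_m=O(N^{1-\beta/4})$ there.

Hence $|\Delta_n|\le CN^{c-\beta/4}$. By (4.8), $|G_n|\le CN^{1+c-\beta/4}$, which is at most $CN^{1-c}$ when $c\le\beta/8$. ∎

## 5 Examples and a remark

We write $0^*$, $1^*$ and $(-1)^*$ for absorbing states with the indicated payoffs. Action sets can be made independent of the state by duplicating actions.

### 5.1 The two ends of the window

**Short times.** We use a variant of a classical triangular absorbing game, usually attributed to Kohlberg. Fix $p\ge2$ and put $e:=1-1/p$. In state $\mathsf a$, both players choose in $\{1,\dots,p\}$.

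- If $i>j$, the payoff is $1$ and the state stays at $\mathsf a$.
- If $i=j$, the payoff is $0$ and the state moves to $0^*$.
- If $i<j$, the payoff is $1$ and the state moves to $1^*$.

Consider the matrix with $0$ on the diagonal, $1$ above it and $\rho>0$ below it. The mixed actions $x_i\propto\rho^{-i}$ and $y_j\propto\rho^j$ are equalizing, and the value is
$$\rho-\frac{\rho^p}{1+\rho+\dots+\rho^{p-1}}.$$
Shapley's discounted equation corresponds to $\rho=\lambda+(1-\lambda)v_\lambda(\mathsf a)$ and is solved by $\rho=\lambda^{1/p}$. Thus
$$v_\lambda(\mathsf a)=\frac{\lambda^{1/p}-\lambda}{1-\lambda}\sim\lambda^{1-e},\qquad v^*(\mathsf a)=0.\tag{5.1}$$

If the players use these stationary strategies for two rates $\mu\le\nu$, then $x_iy_j\le\nu^{e}$ whenever $i\le j$. So $S_n/n\to1$ when $n\nu^e\to0$. The lower end $\nu^{\alpha-1}$ of the window in Theorem 2.2 is therefore exact for every $\alpha=1/p$.

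We shall also need the $n$-stage values of this game. With $\rho_n:=(1+V_{n-1}(\mathsf a))/n\to0$,
$$V_n(\mathsf a)-V_{n-1}(\mathsf a)=1-\frac{n\rho_n^p}{1+\rho_n+\dots+\rho_n^{p-1}}.$$
Since $V_n(\mathsf a)=o(n)$, the Cesàro means of $n\rho_n^p$ tend to $1$. By (2.1), either $V_n(\mathsf a)=O(\ln n)$, or $V_n(\mathsf a)\sim c'n^{e'}$ with $c',e'>0$. The first case gives $n\rho_n^p\to0$ and is excluded. The second gives $n\rho_n^p\sim c'^{\,p}n^{1-p(1-e')}$, which forces
$$V_n(\mathsf a)\sim n^e.\tag{5.2}$$

**Long times.** Consider the following absorbing game.

| | L | R |
|---|---|---|
| **T** | $0$ | $1$ |
| **B** | $1$ | $(-1)^*$ |

Its value solves $v_\lambda(1+v_\lambda)=\lambda(1-v_\lambda)^2$ in $(0,1)$. Hence $v_\lambda\sim\lambda$, $v^*=0$ and $\alpha=1$. The optimal stationary strategies play B and R with probability $v_\lambda$.

For two rates $\mu\le\nu\to0$, absorption has probability $\sim\mu\nu$ per stage, and the expected stage payoff before absorption vanishes. For $n\sim t/(\mu\nu)$ with $t>0$, we get
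$$S_n/n\to-1+\frac{1-\exp(-t)}t\ne0.$$
So the upper end of the window is exact for $\alpha=1$.

### 5.2 Proof of Theorem 2.4(ii)

We first build a state that each player regards as slightly favorable to himself. Choose $p$ so that $e(1+\varepsilon)>1$. Take the state $\mathsf a$ above, and a mirror copy $\bar{\mathsf a}$ in which the players are exchanged and the payoffs are negated.

**An averaging state.** Add a state $\mathsf b$ of Big Match type.

- Under T, the state stays at $\mathsf b$. The payoff is $-1/2$ against L and $1/2$ against R.
- Under B, the payoff is $0$. With probability $1/2$ the state moves to $\mathsf a$. Otherwise it moves to $1^*$ against L and to $(-1)^*$ against R.

Put $t=y(\mathrm L)-y(\mathrm R)$. With $n$ stages to play, the two rows yield
$$V_{n-1}(\mathsf b)-\frac t2\qquad\text{and}\qquad\frac{V_{n-1}(\mathsf a)+(n-1)t}2.$$
The weights $(1-1/n,\,1/n)$ eliminate $t$. The choice $t=(2V_{n-1}(\mathsf b)-V_{n-1}(\mathsf a))/n$ equalizes the rows. It lies in $[-1,1]$ because, inductively, $2V_{n-1}(\mathsf b)$ and $V_{n-1}(\mathsf a)$ lie in $[0,n-1]$. Hence
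$$nV_n(\mathsf b)=(n-1)V_{n-1}(\mathsf b)+\tfrac12V_{n-1}(\mathsf a).$$
In the discounted game, the weights $(1-\lambda,\lambda)$ and the choice $t=(1-\lambda)(2v_\lambda(\mathsf b)-v_\lambda(\mathsf a))$ give in the same way
$$v_\lambda(\mathsf b)=\frac{1-\lambda}{2(2-\lambda)}\,v_\lambda(\mathsf a).$$
By (5.1) and (5.2),
$$V_n(\mathsf b)\sim\frac{n^e}{2(1+e)},\qquad v_\lambda(\mathsf b)\sim\frac{\lambda^{1-e}}4.$$

**A state on which the evaluations disagree.** Choose $\pi$ with $\frac14<\pi<\frac1{2(1+e)}$. Add a state $\mathsf z$ with payoff $0$, from which the play moves to $\mathsf b$ or $\bar{\mathsf a}$ with probabilities proportional to $1$ and $\pi$. Then, for some $c_1,c_2>0$,
$$V_n(\mathsf z)\sim c_1n^e,\qquad v_\lambda(\mathsf z)/\lambda\sim-c_2\lambda^{-e}.\tag{5.3}$$

**The initial state.** In state $\mathsf k$, the payoffs and next states are as follows.

| | L | R |
|---|---|---|
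| **T** | $1$, stay | $0$, go to $\mathsf z$ |
| **B** | $0$, go to $0^*$ | $1$, go to $0^*$ |

Action B guarantees $0$, so $V_n(\mathsf k)\ge0$. Thus T strictly dominates B in $U^{\mathsf k}_n$ as soon as $V_{n-1}(\mathsf z)>1$. By (5.3), an $N$-perfect Player 1 plays T in $\mathsf k$ at all stages except a bounded number of final ones.

For small $\lambda$, the actions B and R show that $0\le v_\lambda(\mathsf k)\le\lambda$. In particular $v^*(\mathsf k)=0$. Put
$$\omega:=\frac{2\lambda}{(1-\lambda)|v_\lambda(\mathsf z)|}=O(\lambda^e).$$
Suppose that R has probability $\omega$ in the one-shot game with payoff $\lambda g+(1-\lambda)\sum_\ell q(\ell|\cdot)v_\lambda(\ell)$. Then row T yields at most $0$ and row B yields $\lambda\omega$. So $v_\lambda(\mathsf k)\le\lambda\omega$. Row B then shows that every optimal mixed action of Player 2 gives R probability at most $\omega$.

For $\lambda=N^{-1-\varepsilon}$ we have $N\omega\to0$. With probability tending to $1$, the pair (T, L) is therefore played at all but a bounded number of the first $N$ stages. Hence $S_N/N\to1$. ∎

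### 5.3 Proof of Theorem 2.4(iii)

Each player will believe that the other has made a mistake, and will spend the resulting margin. The construction combines a veto, as in [11, Section 5.3], with a standard statistical test. Take the game of Section 5.2 with $p=7$, so that $e>5/6$. Put $\lambda=1/N$ and $\omega=N^{-1/2}$.

Add a state $\mathsf f$ with actions T, B, Q for Player 1 and L, R, Q for Player 2. If someone plays Q, the payoff is $0$ and the state moves to $0^*$. Otherwise the payoff is $1$; the state then moves to $(-1)^*$ after (B, R) and stays at $\mathsf f$ after the other pairs. Numbering the stages from the arrival in $\mathsf f$, put
$$X_m:=\sum_{l\le m}\big(\mathbf 1_{\{j_l=\mathrm R\}}-\omega\big),\qquad Y_m:=\sum_{l\le m}(1-\lambda)^{l-1}\big(\omega-(1-\lambda)\mathbf 1_{\{i_l=\mathrm B\}}\big).$$
Player 1 plays B with probability $\omega$ and T otherwise, and switches to Q once $X_m>N^{1/3}$. Player 2 plays R with probability $\omega$ and L otherwise, and switches to Q once $Y_m>N^{1/3}$.

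Let $\tau$ count the stages played in $\mathsf f$ without Q. Against any opponent, Player 1's expected total payoff in the $(N-1)$-stage game from $\mathsf f$ is at least
$$\mathbb E\sum_{m\le\tau}\big(1-N\omega\mathbf 1_{\{j_m=\mathrm R\}}\big)=-N^{1/2}\,\mathbb EX_\tau\ge-2N^{5/6}.$$
Similarly, against any opponent, Player 2 holds the discounted payoff divided by $\lambda$ to $N^{1/2}\,\mathbb EY_\tau\le2N^{5/6}$.

When both strategies are used, Kolmogorov's inequality shows that Q occurs within $N$ stages with probability $O(N^{-1/6})$. Until then, absorption in $(-1)^*$ has probability $1/N$ per stage. So the expected payoff at stage $\lceil tN\rceil$ tends to $2\exp(-t)-1$, for $t\in(0,1]$.

Finally, add an initial state $\mathsf o$ with payoff $0$. There, (T, L) leads to $\mathsf z$ or $\mathsf f$ with equal probabilities, and the three other pairs lead to $0^*$. Either player can force $0^*$, so $\mathsf o$ has value $0$ for every evaluation.

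Let the players choose T and L in $\mathsf o$, and use the above strategies if $\mathsf f$ is reached. Let them play perfectly in all other cases, including from the other initial states. By (5.3), each player's margin of order $N^e$ in $\mathsf z$ exceeds his possible loss of order $N^{5/6}$ in $\mathsf f$. So for large $N$, both strategies are exactly optimal in their respective games.

By Theorem 2.4(i), the branch through $\mathsf z$ contributes $o(N)$ to $S_N$. Therefore
$$\frac{S_N}N\longrightarrow\frac12\int_0^1\big(2\exp(-t)-1\big)\,dt=\frac12-\exp(-1)\ne0=v^*(\mathsf o).\qquad∎$$

### 5.4 A remark on very different horizons

The factor $(\ln N')^2$ in Theorem 2.3 comes only from the error term in (2.1). The theorem gives a constant payoff as long as $\ln N'=o(N^{\beta/2})$. We have not determined whether this restriction can be removed, so that the ratio of the durations would be arbitrary as in Theorem 2.2.
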